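\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cW}{\mathcal W}
\newcommand{\cT}{\mathcal T}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\var}{\mathrm{var}}
\newcommand{\orc}{\mathrm{or}}
\newcommand{\np}{\mathrm{np}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\allowdisplaybreaks

\title{The Semiparametric Efficiency Bound under Nonlinear Sufficient Dimension Reduction and Its Attainment through Generalized Sliced Inverse Regression}
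\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The convergence rate of Generalized Sliced Inverse Regression (GSIR) was recently improved beyond $n^{-1/4}$, with the aim of making efficient semiparametric estimation possible after nonlinear sufficient dimension reduction. We carry out this program for average treatment effects when the outcome depends on the covariate through $d$ unknown nonlinear functions and the propensity score is unrestricted. We derive the efficiency bound. It equals the bound for known sufficient predictors plus an explicit price for learning them, and it can be finite when the covariate distributions of the two arms have different supports. We construct an estimator that attains the bound whenever it is finite, given sufficient predictors that converge uniformly at a polynomial rate faster than $n^{-1/4}$. When the two arms share their sufficient predictors and overlap somewhere on each level set, GSIR yields an efficient estimator under any eigenvalue decay exponent $\alpha>1$, with no source condition beyond boundedness of the regression operator. When treatment is determined by a sharp boundary, the bound is in general infinite. The same procedure then attains the minimax rate $n^{-(2r-1)/(4r)}$ for predictors of sufficiently high Sobolev smoothness $r$.
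\end{abstract}

\textbf{Keywords}: sufficient dimension reduction, Generalized Sliced Inverse Regression, semiparametric efficiency, prognostic score, overlap, balancing weights

\section{Introduction}

Sufficient dimension reduction (SDR) replaces a covariate $X$ by a few functions of it that carry all of its information about a response $Y$. In linear SDR \citep{Li1991} these functions are linear. In nonlinear SDR \citep{lee2013,li2018} they form a vector $f$ of $d$ members of a reproducing kernel Hilbert space (RKHS), and the model is $Y\indep X\mid f(X)$. The standard estimator of $f$ is Generalized Sliced Inverse Regression (GSIR). \citet{li2017} obtained a rate for GSIR that is at best $n^{-1/4}$, and \citet{choi2026a} improved it to nearly $n^{-1/3}$. Their stated motivation was semiparametric efficiency, for which nuisance estimators are usually required to converge faster than $n^{-1/4}$.

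A convergence rate leaves two questions open. What is the efficiency bound when the sufficient predictors are unknown nonlinear functions, and which estimator reaches it? We answer both for average treatment effects. Let $A\in\{0,1\}$ be a treatment indicator, and suppose that
\begin{equation}\label{eq:model}
Y\indep X\mid (A,T),\qquad T=f(X)\in\R^d .
\end{equation}
Thus $T$ is a prognostic score \citep{hansen2008} for both arms. Two variances are known for this problem. The nonparametric bound $V_\np$ of \citet{robins1994} and \citet{hahn1998} ignores \eqref{eq:model}, and is finite only if the two arms overlap in $X$. The oracle bound $V_\orc$ treats $f$ as known, and needs overlap only in $T$. The gap between them can be infinite, which is a main reason for reducing the covariate before adjusting for it \citep{damour2021}.

Several lines of work aim at this gap. For linear $f$, \citet{luo2017} obtained a variance below $V_\np$ under weakened overlap; see also \citet{huang2017}. There $f$ is a finite-dimensional parameter. For general representations, \citet{benkeser2020} proposed a superefficient estimator. \citet{christgau2024}, extending \citet{rotnitzky2020}, ranked $\sigma$-fields by their oracle variances and studied adjustment for a learned representation. \citet{wu2022} used prognostic scores for identification under limited overlap, and \citet{clivio2026} showed that they optimize overlap within a family of representations. The closest work is \citet{choi2026b}, which combines GSIR with augmented inverse probability weighting for continuous treatments. That estimator assumes positivity in $X$ and uses a reduction that is sufficient for the treatment as well as the outcome. For a binary treatment, the latter property forces $V_\orc=V_\np$. To our knowledge, the efficiency bound of model \eqref{eq:model} with nonparametric $f$ has not been derived.

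We show that this bound, denoted by $V$, is in general neither of the two known ones. For example, if the true law of $Y$ given $(X,A)$ is $N(T,1)$, the three bounds for the average treatment effect are
\begin{equation}\label{eq:three}
V_\orc=E\left[\frac1{\var(A|T)}\right],\quad
V=E\left[\frac1{E\{\var(A|X)\mid T\}}\right],\quad
V_\np=E\left[\frac1{\var(A|X)}\right].
\end{equation}
So overlap in $T$ is not sufficient for root-$n$ estimation, however fast GSIR converges, and overlap in $X$ is not necessary. What matters is that the arms overlap in $X$ \emph{somewhere on each level set of $f$}.

We obtain $V$ for general outcome distributions and construct an estimator that attains it. The estimator does not model the propensity score, which may be any measurable function. It uses the augmented minimax balancing of \citet{hirshberg2021}, applied to an estimate of the tangent space of the nonlinear model \eqref{eq:model}. Balancing over a fixed class that is dense in $L_2$ would lead back to $V_\np$, and the main technical task is to control the error in the estimated tangent space. We then show that the required predictors can be obtained by running GSIR in each arm and aligning the results by a ridge regression. Finally, we find the minimax rate in a sharp regression discontinuity design, where there is no overlap in $X$ at all.

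Section \ref{sec:background} sets up the model and reviews GSIR. Section \ref{sec:bound} derives the efficiency bound, and Section \ref{sec:estimator} gives the estimator. Section \ref{sec:gsir} treats aligned GSIR, and Section \ref{sec:rd} treats deterministic assignment. Section \ref{sec:conclusion} discusses the scope of the results. The proofs are in the Appendix.

\section{Backgrounds of the model and GSIR}\label{sec:background}

\subsection{Mathematical background and notations}

We observe $n$ independent copies of $(X,A,Y)\in\Omega_X\times\{0,1\}\times\Omega_Y$. The space $\Omega_X$ is an arbitrary measurable space, so functional covariates are allowed. The letters $c$ and $C$ denote positive constants that may change from line to line. We write $\|\cdot\|_2$ for the $L_2(P)$ norm, computed with any estimated functions held fixed, and $M^\dagger$ for the Moore--Penrose inverse of $M$.

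Let $\nu$ be a known probability measure on $\Omega_Y$, and let $\cK=L_2(\nu)$ have inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|_\nu$. We fix a uniformly bounded orthonormal basis $e_0=1,e_1,e_2,\dots$ of $\cK$, which is finite if $Y$ is categorical. For real $Y$ and a continuous distribution function $F_\nu$, one can take $e_j=\sqrt2\cos(\pi jF_\nu)$. Let $\cK_N$ be the span of $e_1,\dots,e_N$, let $\cK_\infty$ be the orthogonal complement of the constants, and let $\Pi$ be the projection onto the span of $e_0,\dots,e_N$.

For an integer $m\ge 2d$, let $\cW$ be a Sobolev space on $\R^d$ of integer order larger than $m+d/2$. It is an RKHS with a bounded kernel $\kappa_\cW$, and $\|v\|_{C^m}\le C\|v\|_\cW$. For a Hilbert space $\mathcal E$, the corresponding space of $\mathcal E$-valued functions is $\cW(\mathcal E)$, and its norm is also written $\|\cdot\|_\cW$.

\subsection{Nonlinear SDR with a binary treatment}

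\begin{assumption}\label{ass:kernel}
$\cH$ is a separable RKHS on $\Omega_X$ with a bounded measurable kernel $\kappa_X$. It contains the constants and is dense in $L_2(P_X)$.
\end{assumption}

\begin{definition}\label{def:model}
A \emph{link} is a family of positive $\nu$-densities $q(y|t)$, $t\in\R^d$, that is infinitely differentiable in $t$ and has the following property. On each compact set of $t$, the function $q$ is bounded, and each $t$-derivative of $\log q$ of positive order is dominated by a function of $y$ having all moments under $\nu$. The \emph{model} consists of all triples $(P_{XA},f,(q_0,q_1))$, where $P_{XA}$ is any law of $(X,A)$, $f\in\cH^d$, and $q_0,q_1$ are links. Given $(X,A)$, the outcome has density $q_A\{\cdot|f(X)\}$.
\end{definition}

All three components are unknown. We write $q_a(t)$ for $q_a(\cdot|t)\in\cK$, and define the score and the Fisher information of arm $a$ by
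\[
S_a=\nabla_t\log q_a,\qquad I_a(t)=\int S_aS_a^\top q_a(t)\,d\nu .
\]
The maps $t\mapsto q_a(t)$ and $t\mapsto S_a(\cdot|t)$ are infinitely differentiable in $\cK$ and $\cK^d$, respectively. The support $\cT$ of $T$ is compact, since $\kappa_X$ is bounded.

For given $\ell_0,\ell_1\in\cK$, the target is
\[
\theta=E\{\tau(T)\},\qquad \tau=\mu_0+\mu_1,\qquad \mu_a(t)=\langle \ell_a,q_a(t)\rangle .
\]
Suppose treatment is ignorable given $X$ and the potential outcome $Y(a)$ has density $q_a(T)$ given $X$. Then $\ell_1(y)=y$ and $\ell_0(y)=-y$ give the average treatment effect, and indicator functions give the counterfactual distribution functions. Let $\sigma_a^2(t)$ be the variance of $\ell_a$ under $q_a(t)$, and put
\[
\pi_a(X)=P(A=a|X),\qquad \bar\pi_a(T)=P(A=a|T),\qquad \omega(T)=E\{\pi_0(X)\pi_1(X)\mid T\}.
\]
We omit the arguments $X$ and $T$ when no confusion can arise.

\begin{assumption}\label{ass:overlap}
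$\bar\pi_a(T)\ge c$ almost surely, for $a=0,1$.
\end{assumption}

This is overlap in the reduced covariate only. It allows $\pi_1(X)$ to equal $0$ or $1$.

\subsection{Regression operator and GSIR}\label{sec:gsirdef}

Let $\cH_Y$ be a separable RKHS on $\Omega_Y$ with a bounded measurable kernel $\kappa_Y$. Within arm $a$, let $\Sigma_{XX}:\cH\to\cH$ and $\Sigma_{XY}=\Sigma_{YX}^*:\cH_Y\to\cH$ be the covariance operators, and let hats denote their sample versions. The estimated regression operator is
\[
\wh R_a=(\wh\Sigma_{XX}+\epsilon_n)^{-1}\wh\Sigma_{XY}.
\]
Let $\wh g_{a1},\dots,\wh g_{ad}$ be the leading unit eigenfunctions of $\wh\Sigma_{YX}\wh R_a$. We define $\wh f_a$ to be the vector $(\wh R_a\wh g_{a1},\dots,\wh R_a\wh g_{ad})$, centered at its sample mean in arm $a$. Up to the centering and scaling of its components, this is the estimator called GSIR-II by \citet{choi2026a}.

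\section{Efficiency bound under nonlinear SDR}\label{sec:bound}

\subsection{The price of unknown sufficient predictors}

If $f$ were known, the efficient influence function would be
\[
\varphi_\orc=\tau(T)-\theta+\{\ell_A(Y)-\mu_A(T)\}/\bar\pi_A(T),
\]
with variance $V_\orc=\var\{\tau(T)\}+\sum_aE(\sigma_a^2/\bar\pi_a)$. Replacing $\bar\pi_a$ by $\pi_a$ in this expression gives $V_\np$. Define
\[
w(X)=\sum_{a}\Bigl(1-\frac{\pi_a}{\bar\pi_a}\Bigr)\nabla\mu_a,\qquad
s_u=\bigl[u(X)-E\{u(X)|T,A\}\bigr]^\top S_A(Y|T),
\]
and
\begin{equation}\label{eq:V}
V=V_\orc+\Delta,\qquad \Delta=\sup_{u\in\cH^d}\bigl\{2E(w^\top u)-E(s_u^2)\bigr\}\in[0,\infty].
\end{equation}

\begin{theorem}\label{thm:bound}
Suppose Assumptions \ref{ass:kernel} and \ref{ass:overlap} hold.
\begin{enumerate}
\item For every $V'<V$ there is a submodel through the true parameter, indexed by a scalar $\varepsilon$ and differentiable in quadratic mean, in which every estimator $\wt\theta_n$ satisfies
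\[
\lim_{h\to\infty}\liminf_{n\to\infty}\sup_{|\varepsilon|\le h/\sqrt n}nE_\varepsilon(\wt\theta_n-\theta_\varepsilon)^2\ge V'.
\]
If $V=\infty$, no regular root-$n$ estimator exists.
\item If $V<\infty$, there is a unique $s^*$ in the $L_2(P)$ closure of $\{s_u:u\in\cH^d\}$ such that $E(s^*s_u)=E(w^\top u)$ for all $u$. The efficient influence function is $\varphi=\varphi_\orc+s^*$, and $E(\varphi^2)=V$.
\end{enumerate}
\end{theorem}

The price $\Delta$ does not depend on the kernel, and it vanishes if and only if $w=0$ almost surely. The function $w$ also explains why a rate faster than $n^{-1/4}$ does not justify substituting $\wh f$ into $\varphi_\orc$. If the argument of $\mu_0$ and $\mu_1$ is moved from $f(X)$ to $f(X)+\varepsilon u(X)$, the mean of $\varphi_\orc$ moves by $\varepsilon E(w^\top u)+o(\varepsilon)$. This is a first-order effect.

When $V<\infty$, we write
\[
\varphi=\tau(T)-\theta+\gamma^*(Y),
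\]
and regard $\gamma^*=\gamma^*(X,A)$ as a function of $y$ that is indexed by $(X,A)$.

\subsection{Closed form of the bound}

Let $J_a=\pi_aI_a$ and $J=J_0+J_1$. Let $Q_a=\nabla\mu_a^\top I_a^\dagger\nabla\mu_a/\sigma_a^2\in[0,1]$ be the squared multiple correlation of $\ell_a$ with $S_a$. Here and below, $0/0=0$.

\begin{theorem}\label{thm:closed}
Suppose Assumptions \ref{ass:kernel} and \ref{ass:overlap} hold and $J$ is almost surely invertible. If $E(\nabla\tau^\top J^{-1}\nabla\tau)=\infty$, then $V=\infty$. Otherwise,
\begin{equation}\label{eq:closed}
V=\var\{\tau(T)\}+\sum_aE\Bigl\{\frac{\sigma_a^2(1-Q_a)}{\bar\pi_a}\Bigr\}+E(\nabla\tau^\top J^{-1}\nabla\tau)+E(b^\top G^\dagger b),
\end{equation}
where
\[
b=\nabla\mu_1-E(J_1J^{-1}\nabla\tau\mid T),\qquad G=E(J_1J^{-1}J_0\mid T),
\]
and $b^\top G^\dagger b$ is read as $\infty$ when $b$ is not in the range of $G$.
\end{theorem}

The second term of \eqref{eq:closed} comes from changes in the links that no change in $f$ can imitate, and it has the oracle weights. The third term is the cost of learning $f$, to which both arms contribute information. The fourth is the cost of aligning the two links with each other. Only covariate values at which both treatments occur are informative about this alignment.

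\begin{corollary}\label{cor:cases}
Suppose Assumptions \ref{ass:kernel} and \ref{ass:overlap} hold.
\begin{enumerate}
\item \emph{(Shared predictors.)} If $I_0$ and $I_1$ are nonsingular on $\cT$, then
\[
V<\infty\quad\text{if and only if}\quad E\{|b(T)|^2/\omega(T)\}<\infty .
\]
If moreover $\omega(T)\ge c$, then $\|\gamma^*(X,A)\|_\nu$ is bounded.
\item \emph{(No treatment effect.)} If $q_0=q_1$ at the true parameter, $I_1$ is nonsingular on $\cT$, and $\ell_0=-\ell_1$, then
\[
V=E\Bigl\{\sigma_1^2\Bigl(\frac{1-Q_1}{\bar\pi_0\bar\pi_1}+\frac{Q_1}{\omega}\Bigr)\Bigr\}.
\]
\item \emph{(Separate predictors.)} Suppose $t=(t_0,t_1)$, the true $q_a$ depends only on $t_a$ and has nonsingular information for $t_a$, and $0<\pi_1<1$ almost surely. Then
\[
V=\var\{\tau(T)\}+\sum_aE\Bigl\{\sigma_a^2\Bigl(\frac{1-Q_a}{\bar\pi_a}+\frac{Q_a}{\pi_a}\Bigr)\Bigr\}.
\]
\end{enumerate}
\end{corollary}

For the average treatment effect with binary outcomes or Gaussian location links, $Q_a=1$. Part 2 then gives \eqref{eq:three}. Part 3 gives $V=V_\np$, so in these cases separate nonlinear reductions of the two arms bring no first-order gain. The quantity $\omega$ is a conditional version of the information $E\{\var(A|X)\}$ in the partially linear model \citep{robinson1988}.

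For a numerical example of \eqref{eq:three}, let $X$ include a site label that is independent of $T$. Suppose half of the population is at a site that randomizes with equal probabilities, and half is at a site that treats nobody. Then $V_\orc=16/3$, $V=8$ and $V_\np=\infty$.

\section{Efficient estimation}\label{sec:estimator}

We split the sample into four folds of equal size, up to rounding, and let $E_n$ denote the average over the fold in use. The first two folds produce an estimator $\wh f$, and we put $\wh T=\wh f(X)$. The third fold is used for the links and the fourth for $\theta$. In this section $\wh f$ is any estimator such that, for some $\rho\in(1/4,1/3]$,
\begin{equation}\label{eq:pilot}
\|\wh f\|_\cH=O_p(1),\qquad \|\wh f-f\|_2=O_p(n^{-\rho}).
\end{equation}
An estimator with a faster rate satisfies \eqref{eq:pilot} with $\rho=1/3$.

\subsection{Convergence rate of the estimated links}

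\begin{assumption}\label{ass:outcome}
For $a=0,1$: (i) $\int S_aS_a^\top d\nu\preceq CI_a$ on $\cT$; (ii) for every $l\ge0$ and every compact set of $t$, there is a $C$ such that $|\langle q_a(t)e_l,e_j\rangle|\le Cj^{-4}$ for all $j\ge1$.
\end{assumption}

Part (i) holds if $I_a$ is nonsingular on $\cT$, or if $q_a$ is bounded away from zero. Part (ii) asks for smoothness in $y$ and is automatic for categorical outcomes. It also holds for Gaussian location-scale links with logistic $\nu$ and the cosine basis. In that case $q_a\{F_\nu^{-1}(\cdot)|t\}$ is smooth on $[0,1]$ and vanishes to all orders at the endpoints.

\begin{assumption}\label{ass:support}
There is a $d'\ge d$ with the following property. Every ball of radius $h\le1$ centered in $\cT$ contains a ball of radius $ch$ on which the law of $T$ dominates $ch^{d'-d}$ times Lebesgue measure.
\end{assumption}

This holds, for example, if $\cT$ is a convex body and the density of $T$ is at least a constant times a power of the distance to its boundary. We take $m\ge2d$ large enough that
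\begin{equation}\label{eq:m}
\rho\vartheta>1/4,\qquad\text{where}\quad \vartheta=(m-1)/(m+d'/2).
\end{equation}

\begin{lemma}\label{lem:interp}
Under Assumption \ref{ass:support}, every $k\in\cW(\cK)$ satisfies
\[
\sup_{t\in\cT}\{\|k(t)\|_\nu+\|\nabla k(t)\|_\nu\}\le C\|k(T)\|_2^{\vartheta}\|k\|_\cW^{1-\vartheta}.
\]
\end{lemma}

With $N=\lceil n^{1/6}\rceil$, we estimate the links by the ridge regression
\[
\wh q_a=1+\mathop{\rm argmin}_{k\in\cW(\cK_N)}\Bigl[E_n\Bigl\{1(A=a)\Bigl\|\sum_{j=1}^Ne_j(Y)e_j-k(\wh T)\Bigr\|_\nu^2\Bigr\}+n^{-2\rho}\|k\|_\cW^2\Bigr].
\]

\begin{lemma}\label{lem:link}
Under Assumptions \ref{ass:kernel}--\ref{ass:support} and \eqref{eq:pilot}, we have $\|\wh q_a-1\|_\cW=O_p(1)$,
\[
\|\wh q_a(T)-q_a(T)\|_2=O_p(n^{-\rho}),\qquad
\sup_{\cT}\bigl(\|\wh q_a-q_a\|_\nu+\|\nabla\wh q_a-\nabla q_a\|_\nu\bigr)=O_p(n^{-\rho\vartheta}).
\]
\end{lemma}

\subsection{Balancing over the estimated tangent space}

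A perturbation of $(f,q_0,q_1)$ is an element $z=(u,k_0,k_1)$ of $\cZ=\cH^d\times\cW(\cK_\infty)^2$. Its first-order effect on the outcome density in arm $a$, and the estimate of this effect, are
\[
D_az=k_a(T)+u(X)^\top\nabla q_a(T),\qquad \wh D_az=k_a(\wh T)+u(X)^\top\nabla\wh q_a(\wh T).
\]
We equip $\cZ_N=\cH^d\times\cW(\cK_N)^2$ with the localized norm
\[
\|z\|_*^2=\|z\|_\cZ^2+n^{1/2}E_n\bigl\{|u(X)|^2+\|k_0(\wh T)\|_\nu^2+\|k_1(\wh T)\|_\nu^2\bigr\}.
\]
Each observation $i$ in the fourth fold is given a weight function $\gamma_i\in\cK$. The imbalance of $\gamma=(\gamma_i)$ is
\[
\wh B(\gamma)=\sup_{z\in\cZ_N,\ \|z\|_*\le1}\wh B(\gamma,z),\qquad
\wh B(\gamma,z)=E_n\Bigl\{\langle\gamma,\wh D_Az\rangle-\sum_a\langle\ell_a,\wh D_az\rangle\Bigr\}.
\]
Let $\wt q_i$ be $\wh q_{A_i}(\wh T_i)$ truncated to the interval $[1/\log n,\log n]$. For a constant $L_n\le\infty$, let $\wh\gamma$ minimize
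\begin{equation}\label{eq:program}
F(\gamma)=E_n\int\gamma^2\wt q\,d\nu+n\wh B(\gamma)^2\qquad\text{subject to}\qquad \max_i\int\gamma_i^2\wt q_i\,d\nu\le L_n .
\end{equation}
The imbalance depends on $\gamma_i$ only through its projection on $\cK_N$, so $\wh\gamma_i\wt q_i\in\cK_N$. Hence \eqref{eq:program} is a convex program in at most $nN$ variables, and it is a linear system when $L_n=\infty$. The estimator is
\begin{equation}\label{eq:estimator}
\wh\theta=E_n\Bigl\{\sum_a\langle\ell_a,\wh q_a(\wh T)\rangle+\wh\gamma(Y)-\langle\wh\gamma,\wh q_A(\wh T)\rangle\Bigr\}.
\end{equation}
As in \citet{chernozhukov2018}, we rotate the folds and average the four versions of $\wh\theta$. Let $\bar\theta$ be this average, and let $\wh V$ be the sample variance of the $n$ summands.

\begin{theorem}\label{thm:efficient}
Suppose Assumptions \ref{ass:kernel}--\ref{ass:support}, \eqref{eq:pilot} and \eqref{eq:m} hold, and $V<\infty$. Suppose also that one of the following holds:
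\begin{enumerate}
\item[(a)] $\|\wh f-f\|_{L_\infty(P_X)}=O_p(n^{-\rho})$ and $L_n=\infty$;
\item[(b)] $\|\gamma^*(X,A)\|_\nu$ is bounded and $L_n=\log^2n$.
\end{enumerate}
Then
\[
\sqrt n(\bar\theta-\theta)=n^{-1/2}\sum_{i=1}^n\varphi(X_i,A_i,Y_i)+o_p(1)\ \stackrel{d}{\to}\ N(0,V),\qquad \wh V\stackrel{p}{\to}V .
\]
In particular, $\bar\theta$ is regular and semiparametrically efficient.
\end{theorem}

In case (a), the only conditions on the propensity score are Assumption \ref{ass:overlap} and $V<\infty$. The latter is necessary by Theorem \ref{thm:bound}. The uniform rate in (a) follows from a rate in the norm of $\cH$. This is the kind of rate proved by \citet{choi2026a}, whose exponent exceeds $1/4$ when their smoothness and decay parameters satisfy $\beta>(\alpha+1)/(2\alpha)$. Case (b) needs only a mean-square rate, and we use it next to remove the smoothness parameter $\beta$ altogether.

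\section{Convergence rate of aligned GSIR}\label{sec:gsir}

Without overlap in $X$, each arm reveals the sufficient predictors only on its own support, and only in its own coordinates. We therefore compute $\wh f_0$ and $\wh f_1$ from Section \ref{sec:gsirdef} on the first fold, and combine them on the second fold by solving
\begin{equation}\label{eq:align}
(\wh f,\wh\psi)=\mathop{\rm argmin}_{(g,\phi)\in\cH^d\times\cW^d}\Bigl[E_n\bigl|g(X)-(1-A)\wh f_0(X)-A\phi\{\wh f_1(X)\}\bigr|^2+\epsilon_n\bigl(\|g\|_\cH^2+\|\phi\|_\cW^2\bigr)\Bigr].
\end{equation}
We call $\wh f$ the \emph{aligned GSIR} estimator.

\begin{assumption}\label{ass:gsir}
The following hold in each arm $a$.
\begin{enumerate}
\item[(i)] There is a bounded operator $R_a:\cH_Y\to\cH$ such that $E\{g(Y)|X,A\}=(R_ag)(X)$ on $\{A=a\}$ for all $g\in\cH_Y$.
\item[(ii)] The eigenvalues of $\Sigma_{XX}$ satisfy $\lambda_j\le Cj^{-\alpha}$ for some $\alpha>1$.
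\item[(iii)] The $d$ largest eigenvalues of $R_a^*\Sigma_{XX}R_a$ are positive and simple, with unit eigenfunctions $g_{a1},\dots,g_{ad}$.
\end{enumerate}
Let $f_a$ be $(R_ag_{a1},\dots,R_ag_{ad})$, centered at its mean in arm $a$. Then, for some smooth compactly supported $\psi$,
\begin{enumerate}
\item[(iv)] $T=f_0(X)$ on $\{A=0\}$, and $T=\psi\{f_1(X)\}$ on $\{A=1\}$.
\end{enumerate}
\end{assumption}

Parts (i)--(iii) are the bounded regression operator, eigenvalue decay and distinct eigenvalue conditions of \citet{choi2026a}. We use neither their source condition nor their finite rank condition. Part (iv) says that population GSIR is exhaustive in each arm, and takes the control arm's predictors as the coordinates for $T$.

The next assumption measures how well the assignment mechanism ties the two arms together.

\begin{assumption}\label{ass:stable}
For some $\zeta\in(0,1]$, all real-valued $u,v_0,v_1$ with $\|u\|_\cH\le1$ and $\|v_a\|_{C^m}\le1$ satisfy
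\[
\|v_1(T)-v_0(T)\|_2\le C\|u(X)+v_A(T)\|_2^{\zeta}.
\]
\end{assumption}

Conditioning on $X$ gives $\|u(X)+v_A(T)\|_2^2\ge E\{\omega(v_1-v_0)^2\}$. So $\omega(T)\ge c$ implies Assumption \ref{ass:stable} with $\zeta=1$.

\begin{theorem}\label{thm:gsir}
Under Assumptions \ref{ass:kernel}, \ref{ass:overlap}, \ref{ass:gsir} and \ref{ass:stable}, with $\epsilon_n=n^{-\alpha/(\alpha+1)}$, aligned GSIR satisfies
\[
\|\wh f\|_\cH=O_p(1),\qquad \|\wh f-f\|_2=O_p\bigl(n^{-\zeta\alpha/(2\alpha+2)}\bigr),
\]
up to the signs of the components of $f$.
\end{theorem}

A change of signs is a reparametrization that affects neither $\theta$ nor $\varphi$. Since $\alpha/(2\alpha+2)>1/4$ for every $\alpha>1$, we obtain an efficiency result that involves no assumed convergence rate.

\begin{corollary}\label{cor:main}
Suppose Assumptions \ref{ass:kernel}--\ref{ass:gsir} hold and $E\{\var(A|X)\mid T\}\ge c$. Compute $\bar\theta$ from aligned GSIR with $\epsilon_n=n^{-\alpha/(\alpha+1)}$, $\rho=\min\{\alpha/(2\alpha+2),1/3\}$, $L_n=\log^2n$, and $m$ satisfying \eqref{eq:m}. Then $V$ is finite and is given by \eqref{eq:closed}, and all conclusions of Theorem \ref{thm:efficient} hold.
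\end{corollary}

The corollary allows one part of the population to be never treated and another part to be always treated. In that situation the average treatment effect is not identified in the nonparametric model.

\section{Extension to deterministic treatment assignment}\label{sec:rd}

If $A$ is a function of $X$, then $\omega=0$. For shared predictors, Corollary \ref{cor:cases} then gives $V=\infty$ unless $b=\bar\pi_0\nabla\mu_1-\bar\pi_1\nabla\mu_0$ vanishes almost surely. The estimator \eqref{eq:estimator} still converges, at a rate determined by $\zeta$.

\begin{theorem}\label{thm:slow}
Suppose Assumptions \ref{ass:kernel}--\ref{ass:support} and \ref{ass:stable}, \eqref{eq:pilot}, \eqref{eq:m} and condition (a) of Theorem \ref{thm:efficient} hold. If $I_0$ and $I_1$ are nonsingular on $\cT$, then $\bar\theta-\theta=O_p(n^{-\zeta/2})$.
\end{theorem}

We apply this to a sharp regression discontinuity design.

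\begin{assumption}\label{ass:rd}
$X=(X^1,\dots,X^p)$ has a density on $[-1,1]^p$ that lies between two positive constants, and $A=1(X^p>0)$. The space $\cH$ is the Sobolev space of integer order $r\ge3p/2+1$. The law of $T$ is at most $C$ times the law of $f(X')$, where $X'$ is uniform on the boundary $\{x\in[-1,1]^p:x^p=0\}$.
\end{assumption}

The last condition asks that all values of $T$ be represented on the boundary between the arms. Under Assumption \ref{ass:rd}, Assumption \ref{ass:gsir}(ii) holds with $\alpha=2r/p$.

\begin{theorem}\label{thm:rd}
Suppose Assumptions \ref{ass:kernel}--\ref{ass:gsir} and \ref{ass:rd} hold. Compute $\bar\theta$ from aligned GSIR with $\epsilon_n=n^{-2r/(2r+p)}$, $L_n=\infty$,
\[
\rho=\min\Bigl\{\frac{(2r-1)(2r-p)}{4r(2r+p)},\frac13\Bigr\},
\]
and $m\ge\max(r,2d)$ satisfying \eqref{eq:m}. Then
\[
\bar\theta-\theta=O_p\bigl(n^{-(2r-1)/(4r)}\bigr).
\]
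This holds uniformly over any class of parameters that satisfy the assumptions with common constants, including common bounds on $f$, $R_a$, $\psi$, the links, the $I_a^{-1}$ and the inverse eigenvalue gaps.

Conversely, for every $p\ge2$ there is such a class $\mathcal P$, with binary $Y$ and $d=1$, on which the average treatment effect satisfies
\[
\liminf_{n\to\infty}\ \inf_{\wt\theta_n}\ \sup_{\mathcal P}\ P\bigl(|\wt\theta_n-\theta|\ge cn^{-(2r-1)/(4r)}\bigr)>0 .
\]
\end{theorem}

This is the rate for estimating a \emph{univariate} Sobolev function of order $r$ at a point. The target is nevertheless the effect in the whole population, and the exponent involves neither $p$ nor $d$. \citet{angrist2015} extrapolate from a cutoff by assuming that the running variable is irrelevant given \emph{known} covariates. The rate above is the cost of learning the conditioning variables. For rates without overlap when the outcome regression lies in a fixed RKHS ball, see \citet{mou2023}.

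\section{Concluding Discussions}\label{sec:conclusion}

Sufficient predictors that converge at a polynomial rate faster than $n^{-1/4}$ do lead to efficient estimation, as \citet{choi2026a} anticipated. When the reduction is sufficient for the outcome only, however, the attainable variance is \eqref{eq:V}, and the estimator must correct for the error in the predictors. The improvement over $V_\np$ has two sources. One is the part of $\ell_a(Y)$ that is uncorrelated with the score of the link. The other is the sharing of predictors between the arms, which can turn an infinite bound into a finite one.

Three limitations should be noted. First, $d$ is taken as known, and the tuning uses a lower bound on $\alpha$ and an upper bound on $d'$. Extrapolation beyond the region of overlap rests on both arms depending nondegenerately on the same $d$ predictors, and the data cannot verify this outside that region. Second, as is customary, the bound refers to the model of Definition \ref{def:model}. Assumptions \ref{ass:overlap}--\ref{ass:gsir} are regularity conditions on the true parameter and are not used to shrink the tangent space. Third, we do not claim that the smoothness required of the links, or the condition $r\ge3p/2+1$, is minimal.

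\appendix
\section*{Appendix}

\section{Proofs of results in Section \ref{sec:bound}}\label{app:bound}

\begin{proof}[Proof of Theorem \ref{thm:bound}]
Let $g(X,A)$ be bounded with mean zero, and let $u\in\cH^d$. Let $\bar g_a(y,t)$ be a finite sum of terms $\beta(t)e_l(y)$ with $\beta\in C_c^\infty(\R^d)$, and put $g_a=\bar g_a-\langle\bar g_a(\cdot,t),q_a(t)\rangle$. For small $|\varepsilon|$, consider the submodel
\[
(1+\varepsilon g)P_{XA},\qquad f+\varepsilon u,\qquad q_a(1+\varepsilon g_a).
\]
Its square-root density is continuously differentiable in $\varepsilon$, and its Fisher information is continuous by dominated convergence. It is therefore differentiable in quadratic mean \citep[Lemma 7.6]{vaart1998}. Its score, and the derivative of the target, are
\begin{equation}\label{eq:score}
s=g+g_A(Y,T)+u^\top S_A,\qquad
\dot\theta=E(\tau g)+\sum_aE\langle\ell_a,q_ag_a\rangle+E(\nabla\tau^\top u).
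\end{equation}
Since $E\{\ell_A(Y)S_A|X,A\}=\nabla\mu_A$, we have $E(\varphi_\orc u^\top S_A)=\sum_aE\{(\pi_a/\bar\pi_a)\nabla\mu_a^\top u\}$. Hence
\begin{equation}\label{eq:deriv}
\dot\theta=E(\varphi_\orc s)+E(w^\top u).
\end{equation}

The functions $\bar g_a$ are dense in $L_2(P_T\otimes\nu)$. Since $q_a$ is bounded on $\cT$, they are also dense in the $L_2$ space of the law of $(T,Y)$ in arm $a$. So the scores with $u=0$ are dense in
\[
\mathcal S=\{g(X,A)+g'(Y,T,A)\in L_2(P):\ E(g)=0,\ E(g'|T,A)=0\},
\]
and $\varphi_\orc\in\mathcal S$. Every $s_u$ is orthogonal to $\mathcal S$, because $E(S_A|X,A)=0$ and $E(S_Ag'|X,A)$ is a function of $(T,A)$. Write $s=s'+s_u$ with $s'\in\mathcal S$. By \eqref{eq:deriv},
\[
2\dot\theta-E(s^2)=V_\orc-E(s'-\varphi_\orc)^2+2E(w^\top u)-E(s_u^2).
\]
For fixed $u$, the element $s'$ ranges over a dense subset of $\mathcal S$. Therefore
\begin{equation}\label{eq:sup}
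V=\sup\{2\dot\theta-E(s^2)\},
\end{equation}
where the supremum is over the submodels above.

Given $V'<V$, choose a submodel with $2\dot\theta-E(s^2)>V'$. After a small change of $g$, we may assume $E(s^2)>0$. The Cram\'er--Rao bound of this submodel is $\dot\theta^2/E(s^2)\ge2\dot\theta-E(s^2)>V'$. The local asymptotic minimax theorem \citep[Theorem 8.11]{vaart1998} gives the inequality in part 1. By the convolution theorem, the limit law of a regular estimator has a normal factor with variance above $V'$. No probability law has this property for every finite $V'$, so no regular estimator exists when $V=\infty$.

If $\Delta<\infty$, rescaling $u$ in \eqref{eq:V} gives $\{E(w^\top u)\}^2\le\Delta E(s_u^2)$, and $\Delta$ is the best constant. The Riesz theorem gives $s^*$, with $E(s^{*2})=\Delta$. Then \eqref{eq:deriv} reads $\dot\theta=E(\varphi s)$. Moreover, $\varphi$ lies in the closure of the scores and $E(\varphi^2)=V_\orc+\Delta$. This proves part 2.
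\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:closed}]
The expression in \eqref{eq:sup} is continuous in $(g,g_A,u)$ for the $L_2(P)$ norms. We may therefore replace the class of directions by any class with the same closure. Take $u$ bounded and measurable, and $g_A=g^\perp+v_A(T)^\top S_A$. Here $v_0,v_1$ are bounded and measurable, and $g^\perp$ is conditionally orthogonal to $1$ and $S_A$ given $(T,A)$.

The three parts $g$, $g^\perp$ and $(u+v_A)^\top S_A$ of the score are orthogonal, so the supremum splits into three. The first two give the first two terms of \eqref{eq:closed}, with maximizers
\[
g=\tau-\theta,\qquad g^\perp=(\ell_A-\mu_A-\nabla\mu_A^\top I_A^\dagger S_A)/\bar\pi_A .
\]
In the third, absorb $v_0(T)$ into $u$ and write $v=v_1-v_0$. It becomes the supremum of
\begin{equation}\label{eq:quad}
E\bigl\{2\nabla\tau^\top u+2\nabla\mu_1^\top v-u^\top J_0u-(u+v)^\top J_1(u+v)\bigr\}.
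\end{equation}
By truncation and monotone convergence, the supremum over bounded $u$ can be taken inside the expectation. The pointwise maximizer is $u=J^{-1}(\nabla\tau-J_1v)$. Since $J_1-J_1J^{-1}J_1=J_1J^{-1}J_0$, the pointwise maximum is
\[
\nabla\tau^\top J^{-1}\nabla\tau+2(\nabla\mu_1-J_1J^{-1}\nabla\tau)^\top v-v^\top J_1J^{-1}J_0v .
\]
If the first term has infinite mean, take $v=0$ to get $V=\infty$. Otherwise $J_1J^{-1}\nabla\tau$ is square integrable, because $J_1J^{-1}J_1\preceq J_1$ is bounded. The last two terms then have conditional mean $2b^\top v-v^\top Gv$ given $T$. Maximizing over $v$ in the same way gives $E(b^\top G^\dagger b)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:cases}]
In part 1, the eigenvalues of $I_0$, $I_1$ and $J$ lie between two positive constants, by compactness of $\cT$. The identity
\[
v^\top J_1J^{-1}J_0v=\min_u\{u^\top J_0u+(u+v)^\top J_1(u+v)\}
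\]
shows that the eigenvalues of $J_1J^{-1}J_0$ lie between $c\pi_0\pi_1$ and $C\pi_0\pi_1$. So those of $G$ lie between $c\omega$ and $C\omega$, which proves the equivalence. If $\omega\ge c$, the maximizers $v^*=G^{-1}b$ and $u^*=J^{-1}(\nabla\tau-J_1v^*)$ of \eqref{eq:quad} are bounded. Since $2\dot\theta-E(s^2)=V-E(s-\varphi)^2$, the maximizing score is $\varphi$. Thus
\[
\gamma^*=(\ell_A-\mu_A-\nabla\mu_A^\top I_A^{-1}S_A)/\bar\pi_A+(u^*+Av^*)^\top S_A ,
\]
which is bounded in $\cK$.

In part 2, $\tau=0$, $b=\nabla\mu_1$ and $G=\omega I_1$. In part 3, $J$ is block diagonal and $J_1J^{-1}\nabla\tau=\nabla\mu_1$. Hence $b=0$ and $\nabla\tau^\top J^{-1}\nabla\tau=\sum_a\sigma_a^2Q_a/\pi_a$. Both formulas now follow from Theorem \ref{thm:closed}.
\end{proof}

\section{Proofs of results in Section \ref{sec:estimator}}

From now on we replace $q_a$ by $1+\chi(q_a-1)$, where $\chi\in C_c^\infty(\R^d)$ takes values in $[0,1]$ and equals one near $\cT$. This changes nothing near $\cT$, preserves Assumption \ref{ass:outcome}, and ensures $q_a-1\in\cW(\cK_\infty)$. By Assumption \ref{ass:outcome}(ii), uniformly in $t$,
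\begin{equation}\label{eq:tail}
\|q_a(t)-\Pi q_a(t)\|_\nu\le CN^{-7/2}\le Cn^{-7/12},\qquad \|q_a(t)-\Pi q_a(t)\|_{L_\infty(\nu)}\le CN^{-3}.
\end{equation}
On each fold we argue conditionally on the earlier folds. We need the following standard bound for ridge regression \citep[cf.][]{caponnetto2007}.

\begin{lemma}\label{lem:ridge}
Let $\Phi$ and $Z$ be random elements of separable Hilbert spaces, whose law may depend on $n$, with $\|\Phi\|\le C$. Let $\Sigma=E(\Phi\otimes\Phi)$, $\wh\Sigma=E_n(\Phi\otimes\Phi)$, and $\epsilon=n^{-\delta}$ with $0<\delta<1$. Then, with probability tending to one,
\begin{equation}\label{eq:equiv}
\Sigma+\epsilon\preceq2(\wh\Sigma+\epsilon).
\end{equation}
Suppose $Z=M\Phi+\beta+\eta$, where $M$ is Hilbert--Schmidt, $E(\eta|\Phi)=0$ and $E(\|\eta\|^2|\Phi)\le\sigma^2$. Let $\wh M=E_n(Z\otimes\Phi)(\wh\Sigma+\epsilon)^{-1}$ and $\mathcal N=\mathrm{tr}\{\Sigma(\Sigma+\epsilon)^{-1}\}$. Then
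\[
\|(\wh M-M)\Phi\|_2^2+\epsilon\|\wh M-M\|_{\rm HS}^2=O_p\bigl(\epsilon\|M\|_{\rm HS}^2+\|\beta\|_2^2+\sigma^2\mathcal N/n\bigr).
\]
\end{lemma}

\begin{proof}
Appending a constant coordinate to $\Phi$, we may assume $\|\Sigma\|_{\rm OP}\ge1$ in proving \eqref{eq:equiv}. The operator Bernstein inequality \citep[Proposition 8]{rudi2015} gives
\[
\|(\Sigma+\epsilon)^{-1/2}(\wh\Sigma-\Sigma)(\Sigma+\epsilon)^{-1/2}\|_{\rm OP}=O_p[\{\log n/(n\epsilon)\}^{1/2}],
\]
uniformly over laws with $\|\Phi\|\le C$. This implies \eqref{eq:equiv}. Next,
\[
(\wh M-M)(\wh\Sigma+\epsilon)^{1/2}=\{-\epsilon M+E_n(\beta\otimes\Phi)+E_n(\eta\otimes\Phi)\}(\wh\Sigma+\epsilon)^{-1/2}.
\]
The squared Hilbert--Schmidt norms of the first two terms are at most $\epsilon\|M\|_{\rm HS}^2$ and $E_n\|\beta\|^2$. Under \eqref{eq:equiv}, that of the third is at most $2\|E_n(\eta\otimes\Phi)(\Sigma+\epsilon)^{-1/2}\|^2_{\rm HS}$, whose mean is at most $C\sigma^2\mathcal N/n$. Markov's inequality and another use of \eqref{eq:equiv} finish the proof.
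\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:interp}]
By homogeneity, and by pairing $k$ with unit vectors of $\cK$, it suffices to treat real $k$ with $\|k\|_\cW\le1$. Let $\eta=\|k(T)\|_2$. The claim is trivial if $\eta\ge1$. Otherwise fix $t\in\cT$ and $h\le1$, and let $k_t$ be the Taylor polynomial of $k$ at $t$ of degree $m-1$. On the ball of radius $h$ about $t$, we have $|k-k_t|\le Ch^m$. On the smaller ball in Assumption \ref{ass:support}, the Lebesgue root mean square of $k$ is at most $Ch^{-d'/2}\eta$. After rescaling by $h$, the equivalence of norms on polynomials of bounded degree gives
\[
|k(t)|+h|\nabla k(t)|=|k_t(t)|+h|\nabla k_t(t)|\le C(h^{-d'/2}\eta+h^m).
\]
Take $h=\eta^{1/(m+d'/2)}$, or let $h\to0$ if $\eta=0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:link}]
Apply Lemma \ref{lem:ridge} with $\epsilon=n^{-2\rho}$, with $M$ representing $\Pi q_a-1$, and with
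\[
\Phi=1(A=a)\kappa_\cW(\cdot,\wh T),\quad Z=1(A=a)\sum_{j=1}^Ne_j(Y)e_j,\quad \beta=1(A=a)\Pi\{q_a(T)-q_a(\wh T)\}.
\]
Here $\|M\|_{\rm HS}\le C$, $\|\beta\|_2=O_p(n^{-\rho})$ and $\sigma^2\le CN$.

To bound $\mathcal N$, work on an event where $\|\wh f\|_\cH$ is at most a constant, so that $\wh T$ lies in a fixed cube. Partition this cube into cubes of side $h$. Taylor expansion at their centers shows that $\Phi$ is within $Ch^m$ of a fixed subspace of $\cW$ of dimension at most $Ch^{-d}$. So $\mathcal N\le C(h^{-d}+h^{2m}/\epsilon)$. Taking $h^{2m}=\epsilon$ gives $\mathcal N\le C\epsilon^{-1/4}\le Cn^{1/6}$, and hence $\sigma^2\mathcal N/n\le Cn^{-2/3}\le C\epsilon$.

It follows that $\|\wh q_a-1\|_\cW=O_p(1)$ and $\|1(A=a)(\wh q_a-\Pi q_a)(\wh T)\|_2=O_p(n^{-\rho})$. The function $\wh q_a-\Pi q_a$ has Lipschitz constant $O_p(1)$, so $\wh T$ can be replaced by $T$. Assumption \ref{ass:overlap} then removes the indicator, and \eqref{eq:tail} removes $\Pi$. The uniform bound follows from Lemma \ref{lem:interp}.
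\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:efficient}]
It suffices to treat one rotation of the folds. Steps 1--3 do not use $V<\infty$. Put $u^\circ=f-\wh f$. For weight sequences $\gamma,\gamma'$, define
\[
[\gamma,\gamma']=E_n\int\gamma\gamma'q_A(T)\,d\nu,\qquad [\gamma,\gamma']_\sim=E_n\int\gamma\gamma'\wt q\,d\nu,\qquad \|\gamma\|_n^2=E_n\|\gamma\|_\nu^2 .
\]
Then $\|\gamma\|_n^2\le(\log n)[\gamma,\gamma]_\sim\le(\log n)F(\gamma)$. In case (b) we consider only weights with $\max_i\|\gamma_i\|_\nu^2\le C\log^3n$. This covers $\wh\gamma$, $\gamma^*$ and their difference.

For a sequence $\xi=(\xi_i)$ in $\cK$ or $\R$, let $\|\xi\|_\circ$ be $(E_n\|\xi\|^2)^{1/2}$ in case (a) and $E_n\|\xi\|$ in case (b). In both cases,
\begin{equation}\label{eq:holder}
|E_n\langle\gamma,\xi\rangle|\le C(\|\gamma\|_n+\log^2n)\|\xi\|_\circ,\qquad
\bigl\||u^\circ|\,\xi\bigr\|_\circ\le O_p(n^{-\rho})(E_n\|\xi\|^2)^{1/2}.
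\end{equation}
Below, the $O_p$ factors in pointwise inequalities do not depend on the observation or on $z$.

\paragraph{Step 1: the variance proxy.}
Lemma \ref{lem:link} gives
\begin{equation}\label{eq:point}
\|\wh q_a(\wh T)-q_a(T)\|_\nu+\|\nabla\wh q_a(\wh T)-\nabla q_a(T)\|_\nu\le O_p(1)(|u^\circ|+n^{-\rho\vartheta}).
\end{equation}
Call $i$ good if $|u^\circ(X_i)|\le n^{-1/6}$. On the range of $\Pi$, the supremum norm is at most $CN^{1/2}\|\cdot\|_\nu$. By \eqref{eq:point} and \eqref{eq:tail}, $\|\wh q_a(\wh T_i)-q_a(T_i)\|_{L_\infty(\nu)}=O_p(n^{-1/12})$ uniformly over good $i$. So, with probability tending to one, $|\wt q_i-q_{A_i}(T_i)|\le1/\log n$ for all good $i$.

In case (a), all indices are good with probability tending to one. In case (b), the remaining indices form a fraction $O_p(n^{1/3-2\rho})=o_p(n^{-1/6})$, and each of their terms in either bilinear form is at most $C\log^4n$. Therefore
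\begin{equation}\label{eq:proxy}
\bigl|[\gamma,\gamma']-[\gamma,\gamma']_\sim\bigr|\le\frac{\|\gamma\|_n\|\gamma'\|_n}{\log n}+o_p(1),\qquad [\gamma,\gamma]\le2[\gamma,\gamma]_\sim+o_p(1).
\end{equation}

\paragraph{Step 2: expansion of the estimator.}
Let $k_a^\circ=\Pi q_a-\wh q_a=\Pi(q_a-\wh q_a)$ and $z^\circ=(u^\circ,k_0^\circ,k_1^\circ)\in\cZ_N$. By \eqref{eq:pilot}, Lemma \ref{lem:link} and Markov's inequality, $\|z^\circ\|_*^2=O_p(1+n^{1/2-2\rho})=O_p(1)$. Put
\[
\xi_a=q_a(T)-\wh q_a(\wh T)-\wh D_az^\circ .
\]
Taylor expansion of $\Pi q_a$ at $\wh T$ gives $\xi_a=(q_a-\Pi q_a)(T)+u^{\circ\top}\nabla k_a^\circ(\wh T)+O(|u^\circ|^2)$. Hence
\[
\|\xi_a\|_\nu\le Cn^{-7/12}+O_p(1)(n^{-\rho\vartheta}+|u^\circ|)|u^\circ| .
\]
By \eqref{eq:m} and \eqref{eq:holder}, $\|\xi_a\|_\circ=O_p(n^{-1/2-c})$. Rearranging \eqref{eq:estimator} gives the identity
\[
\wh\theta-E_n\tau(T)=E_n\{\wh\gamma(Y)-\langle\wh\gamma,q_A(T)\rangle\}+\wh B(\wh\gamma,z^\circ)+E_n\Bigl\{\langle\wh\gamma,\xi_A\rangle-\sum_a\langle\ell_a,\xi_a\rangle\Bigr\}.
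\]
Consequently,
\begin{equation}\label{eq:expansion}
\wh\theta=E_n\tau(T)+E_n\{\wh\gamma(Y)-\langle\wh\gamma,q_A(T)\rangle\}+O_p(1)\wh B(\wh\gamma)+o_p(n^{-1/2})\{1+F(\wh\gamma)^{1/2}\}.
\end{equation}
The weights do not depend on the outcomes in the fourth fold. Given everything but these outcomes, the second term has mean zero and variance at most $C[\wh\gamma,\wh\gamma]/n$. With \eqref{eq:proxy}, this shows that, for nonrandom $a_n\ge1$,
\begin{equation}\label{eq:general}
F(\wh\gamma)=O_p(a_n)\quad\text{implies}\quad \wh\theta-\theta=O_p\{(a_n/n)^{1/2}\}.
\end{equation}

\paragraph{Step 3: imbalance of population weights.}
Let $\gamma=\gamma(X,A)$ be a nonrandom $\cK$-valued function, possibly depending on $n$, with $\|\gamma\|_2^2=E\|\gamma\|_\nu^2<\infty$. Define the random element $\Xi$ of $\cZ$, and the population imbalance, by
\[
\langle\Xi,z\rangle_\cZ=\langle\gamma,D_Az\rangle-\sum_a\langle\ell_a,D_az\rangle,\qquad B(\gamma)=\|E(\Xi)\|_\cZ .
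\]
Then $\|\Xi\|_\cZ\le C(1+\|\gamma\|_\nu)$. We claim that
\begin{align}
\wh B(\gamma)&\le B(\gamma)+O_p\{(1+\|\gamma\|_2)n^{-1/2}\},\label{eq:imb1}\\
\wh B(\gamma)&=o_p(n^{-1/2})\qquad\text{if $\gamma$ does not depend on $n$ and $B(\gamma)=0$.}\label{eq:imb2}
\end{align}

Let $\Gamma$ be the positive operator on $\cZ$ with $\langle z,\Gamma z\rangle_\cZ=E\{|u(X)|^2+\sum_a\|k_a(T)\|_\nu^2\}$. If $\|z\|_*\le1$, then $E_n|u|^2\le n^{-1/2}$ and
\[
E_n\|k_a(T)\|_\nu^2\le2n^{-1/2}+CE_n|u^\circ|^2=O_p(n^{-1/2}).
\]
The empirical second moment operators of $\kappa_X(\cdot,X)$ and $\kappa_\cW(\cdot,T)$ converge at rate $n^{-1/2}$ in Hilbert--Schmidt norm. Applying this to each coordinate of $u$ and $k_a$, and summing, gives
\begin{equation}\label{eq:local}
\sup_{\|z\|_*\le1}\langle z,(1+n^{1/2}\Gamma)z\rangle_\cZ=O_p(1).
\end{equation}
By Lemma \ref{lem:interp}, $\sup_\cT\|\nabla k_a\|_\nu=O_p(n^{-\vartheta/4})$ uniformly over these $z$. Taylor expansion of $k_a$ at $T$, together with \eqref{eq:point}, yields
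\[
\|\wh D_az-D_az\|_\nu\le O_p(1)\bigl\{(n^{-\vartheta/4}+|u^\circ|+|u|)|u^\circ|+n^{-\rho\vartheta}|u|\bigr\}.
\]
So $\|\wh D_az-D_az\|_\circ=O_p(n^{-\rho-\vartheta/4}+n^{-\rho\vartheta-1/4})$ uniformly. By \eqref{eq:m}, $\rho+\vartheta/4\ge\rho\vartheta+1/4>1/2$. Thus \eqref{eq:holder} gives
\[
\wh B(\gamma)\le\sup_{\|z\|_*\le1}\langle E_n\Xi,z\rangle_\cZ+o_p\{(1+\|\gamma\|_2)n^{-1/2}\}.
\]
Since $\|z\|_\cZ\le\|z\|_*$ and $E\|E_n\Xi-E\Xi\|_\cZ^2\le C(1+\|\gamma\|_2^2)/n$, we obtain \eqref{eq:imb1}.

For \eqref{eq:imb2}, the supremum is at most $O_p(1)\|(1+n^{1/2}\Gamma)^{-1/2}E_n\Xi\|_\cZ$ by \eqref{eq:local}. As $E(\Xi)=0$,
\[
nE\|(1+n^{1/2}\Gamma)^{-1/2}E_n\Xi\|_\cZ^2\le CE\|(1+n^{1/2}\Gamma)^{-1/2}\Xi\|_\cZ^2 .
\]
The operators $(1+n^{1/2}\Gamma)^{-1/2}$ converge strongly to the projection on the null space of $\Gamma$. Every $z$ in this null space has $D_0z=D_1z=0$ almost surely. By separability, $\Xi$ is almost surely orthogonal to the null space. So the right-hand side tends to zero by dominated convergence, which proves \eqref{eq:imb2}.

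\paragraph{Step 4: the efficient weights are balanced.}
Recall that $\gamma^*=(\ell_A-\mu_A)/\bar\pi_A+s^*$. For every $u$ and $k_0,k_1$,
\[
E\|s_u\|_\nu^2\le CE(s_u^2),\qquad E\langle s_u,k_A(T)\rangle=0 .
\]
The first relation follows from Assumption \ref{ass:outcome}(i), and the second by conditioning on $(T,A)$. Thus a sequence of the $s_u$ that converges to $s^*$ in $L_2(P)$ is Cauchy in $L_2(P_{XA}\otimes\nu)$. Its limit there is also $s^*$, because $q_a>0$. Both relations therefore hold for $s^*$.

It follows that $\|\gamma^*\|_2<\infty$. Since $\langle1,k_a\rangle=0$, it also follows that $E\langle\gamma^*,k_A(T)\rangle=\sum_aE\langle\ell_a,k_a(T)\rangle$. Moreover,
\[
E\langle\gamma^*,u^\top\nabla q_A(T)\rangle=E(\varphi\,u^\top S_A)=E(\nabla\tau^\top u),
\]
by \eqref{eq:score} and $\dot\theta=E(\varphi s)$. Hence $B(\gamma^*)=0$, and $\wh B(\gamma^*)=o_p(n^{-1/2})$ by \eqref{eq:imb2}. For large $n$, $\gamma^*$ is feasible in \eqref{eq:program}. By \eqref{eq:proxy} and the law of large numbers, $F(\wh\gamma)\le F(\gamma^*)=O_p(1)$.

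\paragraph{Step 5: convergence of the weights.}
Let $\delta=\wh\gamma-\gamma^*$. By Step 4 and \eqref{eq:proxy},
\[
[\delta,\delta]=O_p(1),\qquad \|\delta\|_n^2=O_p(\log n),\qquad \wh B(\wh\gamma)=O_p(n^{-1/2}).
\]
Fix $\eta>0$. The function $\varphi$ lies in the closure of the scores \eqref{eq:score}, and $\gamma^*(Y)=\varphi-E(\varphi|X,A)$. So there is a score $s=g_A+u^\top S_A$ with $E\{\gamma^*(Y)-s\}^2<\eta^2$. We have $sq_A(T)=D_Az$ for $z=(u,q_0g_0,q_1g_1)\in\cZ$. Let $z_N=(u,\Pi(q_0g_0),\Pi(q_1g_1))\in\cZ_N$, so that $\|z_N\|_*=O(n^{1/4})$. By Assumption \ref{ass:outcome}(ii) and \eqref{eq:point},
\[
\|\wh D_az_N-D_az\|_\nu\le O_p(1)(|u^\circ|+n^{-\rho\vartheta}).
\]
Therefore
\[
[\delta,s]=E_n\langle\delta,\wh D_Az_N\rangle+o_p(1)=\wh B(\wh\gamma,z_N)-\wh B(\gamma^*,z_N)+o_p(1)=o_p(1).
\]
Also $|[\delta,\gamma^*-s]|\le[\delta,\delta]^{1/2}\{\eta+o_p(1)\}$. As $\eta$ is arbitrary, $[\delta,\gamma^*]=o_p(1)$, and then $[\delta,\gamma^*]_\sim=o_p(1)$ by \eqref{eq:proxy}. Now $F(\wh\gamma)\le F(\gamma^*)$ can be written as
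\[
[\delta,\delta]_\sim+n\wh B(\wh\gamma)^2\le n\wh B(\gamma^*)^2-2[\delta,\gamma^*]_\sim=o_p(1).
\]
Hence $[\delta,\delta]=o_p(1)$ and $\wh B(\wh\gamma)=o_p(n^{-1/2})$.

The conditional variance bound of Step 2 gives $E_n\{\delta(Y)-\langle\delta,q_A(T)\rangle\}=o_p(n^{-1/2})$. Since $\langle\gamma^*,q_A(T)\rangle=0$, \eqref{eq:expansion} becomes $\wh\theta-\theta=E_n\varphi+o_p(n^{-1/2})$. Averaging over the rotations proves the expansion of $\bar\theta$. Regularity follows from Le Cam's third lemma.

Finally, the summand in \eqref{eq:estimator} differs from $\theta+\varphi$ by
\[
\sum_a\langle\ell_a,\wh q_a(\wh T)-q_a(T)\rangle+\{\delta(Y)-\langle\delta,q_A(T)\rangle\}-\langle\wh\gamma,\wh q_A(\wh T)-q_A(T)\rangle .
\]
Each term has empirical mean square $o_p(1)$. For the middle term this follows from $[\delta,\delta]=o_p(1)$. For the others it follows from \eqref{eq:point}, together with $\|\wh\gamma\|_n^2=O_p(\log n)$ in case (a) and $\max_i\|\wh\gamma_i\|^2_\nu\le\log^3n$ in case (b). So $\wh V\to V$ in probability.
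\end{proof}

\section{Proofs of results in Section \ref{sec:gsir}}

\begin{proof}[Proof of Theorem \ref{thm:gsir}]
We first work within one arm and drop the subscript $a$. This part adapts the variance calculation in the proof of Theorem 4.2 of \citet{choi2026a}. Write $\Sigma=\Sigma_{XX}$ and $\epsilon=\epsilon_n$. The residual $U=\kappa_Y(\cdot,Y)-R^*\kappa_X(\cdot,X)$ is bounded, satisfies $E(U|X)=0$, and gives
\[
\wh R-R=(\wh\Sigma_{XX}+\epsilon)^{-1}(\wh\Sigma_{XU}-\epsilon R).
\]
Replacing sample means by population means changes $\wh\Sigma_{XX}$ and $\wh\Sigma_{XU}$ by $O_p(1/n)=o_p(\epsilon)$. So \eqref{eq:equiv} gives $\Sigma+\epsilon\preceq3(\wh\Sigma_{XX}+\epsilon)$ with probability tending to one. A second moment calculation gives
\[
\|(\Sigma+\epsilon)^{-1/2}\wh\Sigma_{XU}\|_{\rm HS}^2=O_p\Bigl(\frac1n\sum_j\frac{\lambda_j}{\lambda_j+\epsilon}+\frac1{n^2\epsilon}\Bigr)=O_p(n^{-1}\epsilon^{-1/\alpha})=O_p(\epsilon).
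\]
Hence $\|(\Sigma+\epsilon)^{1/2}(\wh R-R)\|_{\rm OP}=O_p(\epsilon^{1/2})$, and in particular $\|\wh R\|_{\rm OP}=O_p(1)$. Since $\Sigma_{YX}=R^*\Sigma$,
\[
\wh\Sigma_{YX}\wh R-R^*\Sigma R=(\wh\Sigma_{YX}-\Sigma_{YX})\wh R+R^*\Sigma(\wh R-R)
\]
has operator norm $O_p(\epsilon^{1/2})$. The eigenfunctions of simple eigenvalues converge at the same rate, up to sign. There are finitely many choices of signs, and we absorb them into $f$, $f_1$ and $\psi$. We obtain $\|\Sigma^{1/2}(\wh R\wh g_j-Rg_j)\|_\cH=O_p(\epsilon^{1/2})$. The error in the sample mean of $\wh R\wh g_j$ is $O_p(n^{-1/2})$. Thus, for $a=0,1$,
\begin{equation}\label{eq:arm}
\|1(A=a)(\wh f_a-f_a)(X)\|_2=O_p(\epsilon^{1/2}).
\end{equation}

Problem \eqref{eq:align} is the ridge regression of $Z=(1-A)\wh f_0(X)$ on
\[
\Phi=\bigl(\kappa_X(\cdot,X),\,-A\kappa_\cW\{\cdot,\wh f_1(X)\}\bigr)\in\cH\times\cW .
\]
Apply Lemma \ref{lem:ridge} with $M=(f,\psi)$ and $\eta=0$. By Assumption \ref{ass:gsir}(iv),
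\[
\beta=(1-A)(\wh f_0-f_0)+A\{\psi(\wh f_1)-\psi(f_1)\},
\]
so $\|\beta\|_2=O_p(\epsilon^{1/2})$ by \eqref{eq:arm}. Hence $\|\wh f\|_\cH+\|\wh\psi\|_\cW=O_p(1)$ and
\[
\|\wh f-f+A(\psi-\wh\psi)(\wh f_1)\|_2=O_p(\epsilon^{1/2}).
\]
By \eqref{eq:arm}, the same bound holds with $f_1$ in place of $\wh f_1$.

On $\{A=a\}$ we have $f_a(X)=\phi_a(T)$, where the components of $\phi_a(t)$ are $\langle g_{aj},q_a(t)\rangle$ minus constants. The map $\phi_a$ has bounded derivatives of all orders. Put $u=\wh f-f$, $v_0=0$ and $v_1=(\psi-\wh\psi)\circ\phi_1$. Then $\|u\|_\cH+\|v_1\|_{C^m}=O_p(1)$ and $\|u+v_A(T)\|_2=O_p(\epsilon^{1/2})$. Assumption \ref{ass:stable}, applied to each coordinate, gives $\|v_1(T)\|_2=O_p(\epsilon^{\zeta/2})$. By the triangle inequality, $\|u\|_2=O_p(\epsilon^{\zeta/2})$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
We first show that Assumptions \ref{ass:overlap}, \ref{ass:support} and \ref{ass:gsir} make $I_0$ and $I_1$ nonsingular on $\cT$. The support of $T$ in each arm is $\cT$, so $\phi_0(t)=t$ and $\psi\{\phi_1(t)\}=t$ on $\cT$. By Assumption \ref{ass:support}, $\cT$ is the closure of its interior. Hence the Jacobian of $\phi_a$ is nonsingular on $\cT$. Its rows are $\int g_{aj}S_a^\top q_a\,d\nu$, and they annihilate any null vector of $I_a$. So $I_a$ is nonsingular.

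By Corollary \ref{cor:cases}, $V<\infty$ and $\|\gamma^*\|_\nu$ is bounded. Theorem \ref{thm:gsir} with $\zeta=1$ gives \eqref{eq:pilot}. Case (b) of Theorem \ref{thm:efficient} now applies.
\end{proof}

\section{Proofs of results in Section \ref{sec:rd}}

\begin{proof}[Proof of Theorem \ref{thm:slow}]
By \eqref{eq:general}, it suffices to find weights with $F(\gamma)=O_p(n^{1-\zeta})$. We obtain them by a duality argument in the spirit of \citet{donoho1994}. For $x=(u,v_0,v_1)$ in the Hilbert space $\cH^d\times\cW^d\times\cW^d$, put
\[
Kx=u(X)+v_A(T),\qquad \Lambda(x)=\sum_aE\{\nabla\mu_a^\top(u+v_a)\}.
\]
By Assumption \ref{ass:stable} and homogeneity,
\[
|\Lambda(x)|\le C(\|Kx\|_2+\|v_1-v_0\|_2)\le C\|Kx\|_2^\zeta\|x\|^{1-\zeta}\le Cn^{-\zeta/2}(n\|Kx\|_2^2+\|x\|^2)^{1/2}.
\]
The Riesz theorem gives an $x_n$ such that
\[
\Lambda(x)=nE\{(Kx_n)^\top Kx\}+\langle x_n,x\rangle,\qquad n\|Kx_n\|_2^2+\|x_n\|^2\le Cn^{-\zeta}.
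\]
Let $\wt S_a$ be $I_a^{-1}S_a$ multiplied by a smooth compactly supported cutoff in $t$. The cutoff equals one near $\cT$ and is supported where $I_a$ is nonsingular. Define
\[
\gamma=(\ell_A-\nabla\mu_A^\top\wt S_A)/\bar\pi_A+n(Kx_n)^\top\wt S_A .
\]
Then $\|\gamma\|_2^2\le Cn^{1-\zeta}$.

Given $z=(u,k_0,k_1)\in\cZ$, put $v_a=\langle\wt S_a,k_a\rangle$ and $x=(u,v_0,v_1)$. By the Leibniz rule, $\|x\|\le C\|z\|_\cZ$. Since $\nabla q_a=S_aq_a$ on $\cT$,
\[
\langle\wt S_a,D_az\rangle=u+v_a,\qquad \langle\ell_a-\nabla\mu_a^\top\wt S_a,D_az\rangle=\langle\ell_a,k_a\rangle-\nabla\mu_a^\top v_a .
\]
The last expression is a function of $T$ alone. It follows that
\[
E\Bigl\{\langle\gamma,D_Az\rangle-\sum_a\langle\ell_a,D_az\rangle\Bigr\}=nE\{(Kx_n)^\top Kx\}-\Lambda(x)=-\langle x_n,x\rangle .
\]
So $B(\gamma)\le Cn^{-\zeta/2}$, and $\wh B(\gamma)=O_p(n^{-\zeta/2})$ by \eqref{eq:imb1}. By \eqref{eq:proxy}, $[\gamma,\gamma]_\sim\le C\|\gamma\|_n^2+o_p(1)$. Hence $F(\wh\gamma)\le F(\gamma)=O_p(n^{1-\zeta})$.
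\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rd}]
\emph{Upper bound.} We verify Assumption \ref{ass:stable} with $\zeta=1-1/(2r)$. Let $\Omega_a$ be the half cube on which $A=a$, and let $g_a=u+v_a\circ f$. Since $r>p/2$ and $m\ge r$, the chain rule and the Gagliardo--Nirenberg inequality give $\|g_a\|_\cH\le C$. The trace and interpolation inequalities on $\Omega_a$ then give
\[
E\{g_a(X')^2\}\le C\|g_a\|_{L_2(\Omega_a)}\|g_a\|_{H^1(\Omega_a)}\le C\|g_a\|_{L_2(\Omega_a)}^{2-1/r}\le C\|u+v_A(T)\|_2^{2\zeta}.
\]
By Assumption \ref{ass:rd}, $\|v_1(T)-v_0(T)\|_2^2\le CE\{g_1(X')-g_0(X')\}^2$. This proves Assumption \ref{ass:stable}.

Theorem \ref{thm:gsir} now gives $\|\wh f-f\|_2=O_p(n^{-\zeta r/(2r+p)})$. The inequality $\|u\|_\infty\le C\|u\|_2^{1-p/(2r)}\|u\|_\cH^{p/(2r)}$ turns this into a uniform rate with exponent
\[
\frac{(2r-1)(2r-p)}{4r(2r+p)} .
\]
This exceeds $1/4$ if and only if $r(2r-3p-2)+p>0$, which holds for $r\ge3p/2+1$. The matrices $I_a$ are nonsingular on $\cT$, as shown in the proof of Corollary \ref{cor:main}. Theorem \ref{thm:slow} gives the stated rate. The argument uses only Steps 1 and 2 of the proof of Theorem \ref{thm:efficient}, the bound \eqref{eq:imb1}, and the lemmas and theorems cited here. Their probability bounds depend only on the constants listed in the statement, so the rate is uniform.

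\emph{Lower bound.} Let $X$ be uniform on $[-1,1]^p$, let $\nu$ be uniform on $\{0,1\}$, and let $\ell_1(y)=y=-\ell_0(y)$. Choose a smooth $\varpi:\R\to[1/10,9/10]$ with $\varpi(t)=1/2+t/4$ for $|t|\le5/4$. Under the first hypothesis, $f(x)=x^1$ and both arms have success probability $\varpi(T)$. Thus $\theta=0$.

Let $\eta\ge0$ be a nonzero member of $C_c^\infty(-1,1)$. Let $\beta:\R\to[0,1]$ be smooth, with $\beta=0$ on $(-\infty,0]$ and $\beta=1$ on $[1,\infty)$. Put $h=n^{-1/(2r)}$, $\delta=h^{r-1/2}$ and $\phi(t)=t+\delta\eta(t)$. Under the second hypothesis, the predictor is
\[
f'(x)=x^1+\delta\beta(x^p/h)\eta(x^1).
\]
With $T'=f'(X)$, the success probability is $\varpi(T')$ in the control arm and $\varpi\{\phi^{-1}(T')\}$ in the treated arm.

For large $n$, both hypotheses satisfy the assumptions with constants that do not depend on $n$. Indeed, $\|f'\|_\cH\le C(1+\delta h^{1/2-r})\le C$, and the links and the operators $R_a$ are uniformly bounded. For each $x^p$, the map $x^1\mapsto f'(x)$ is a diffeomorphism of $[-1,1]$ with derivative in $[1/2,2]$. So the density of $T'$ given $X^p$ lies in $[1/4,1]$, which gives Assumptions \ref{ass:overlap}, \ref{ass:support} and \ref{ass:rd}. For Assumption \ref{ass:gsir}, take $\kappa_Y(y,y')=8\cdot1(y=y')$. In each arm $R_a^*\Sigma_{XX}R_a$ has rank one, with unit eigenfunction $4y-2$ and an eigenvalue bounded away from zero. Under the second hypothesis, $f_0=x^1=T'$ in the control arm, and $f_1$ equals $\phi^{-1}(T')$ minus a constant in the treated arm. So $\psi$ can be taken as a translate of $\phi$ times a fixed cutoff. The first hypothesis is the case $\delta=0$.

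The conditional laws of $Y$ given $X$ under the two hypotheses agree outside the strip $0<x^p<h$. Inside it, the success probabilities differ by at most $C\delta$. So the Kullback--Leibler divergence between the laws of the two samples is at most $Cnh\delta^2=C$. On the other hand, the second hypothesis has
\[
\theta'=\tfrac14E\{\phi^{-1}(T')-T'\}=-\tfrac\delta4E[\eta\{\phi^{-1}(T')\}]=-\tfrac\delta4\bigl[E\{\eta(X^1)\}+O(\delta)\bigr].
\]
Hence $|\theta'-\theta|\ge c\delta=cn^{-(2r-1)/(4r)}$. Le Cam's two-point bound \citep[Theorem 2.2]{tsybakov2009} completes the proof.
\end{proof}

\end{document}
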